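# Sliding-Window Violation Limits in Smooth Constrained Multi-Agent MDPs: Universal Optimal Behavior and Dyson's Brownian Motion

Claude

*Autonomous unpublished manuscript*

***Abstract*—Primal-dual reinforcement learning for microgrids limits the long-run frequency of voltage violations. This paper determines how optimal coordination behaves when the limits must hold in every window of $W$ slots and $W\to\infty$. We fix a constrained multi-agent Markov decision process with finitely many regional limits, all active. We assume a fallback action that causes no violation, and a long-run solution that is ergodic, smooth to second order and nondegenerate. First, the extra cost is $(\Gamma+o(1))W^{-2/3}$, where $\Gamma$ depends only on the multipliers, a sensitivity matrix and a covariance matrix. Second, under every policy that is optimal up to $o(W^{-2/3})$, the rescaled unused budgets converge to one process, determined by the same three quantities. Third, for a single limit or a diagonal sensitivity matrix, each budget converges to the gap process of Dyson's Brownian motion, and hence follows the eigenvalue spacing law of random unitary matrices. Fourth, the optimum is approached by a model-based policy that keeps the long-run critics and changes the dual step.**

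***Index Terms*—Constrained Markov decision processes, Microgrids, Sliding window, Universality, Dyson's Brownian motion.**

## I. Introduction

Cooperating microgrids (MGs) can lower their electricity cost by tolerating occasional voltage violations. Cui et al. [1] model this as a constrained multi-agent Markov decision process (CMAMDP). They tune a dual variable until the long-run violation frequency meets a preset limit. Their purpose is a limit that holds in operation. However, a long-run average restricts no finite period, while standards such as EN 50160 bound the share of abnormal voltage readings in each week [2].

We therefore require each region to respect its limit in every window of $W$ consecutive slots, with probability one. Dynamic programming must then remember the last $W$ slots, so its state space is exponential in $W$. We ask what this guarantee costs and how a good controller must behave.

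The contributions, all under Assumptions 1–3 below, are as follows. (i) For any fixed number of limits, all asymptotically optimal policies are shown to generate the same limiting budget process. This process and the sharp cost depend on the model through only three quantities. (ii) For one limit, or a diagonal sensitivity matrix, the process is identified with the gaps of Dyson's Brownian motion, and the cost is found in closed form. (iii) A dual step is constructed that approaches the optimal cost and never exceeds a limit. (iv) Two familiar kinds of controller are shown to be suboptimal for one limit: those that hold the accumulated constraint error at order $W^{1/3}$ and, in an example, those that use only the current window count.

The results are asymptotic, with no rate for the $o(1)$ terms. The lower bound and the limit law cover all feasible policies, including learning ones, but our policy needs the long-run solution. Models with finitely many disturbance values, such as the formal model in [1], do not satisfy our smoothness assumption.

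## II. Literature Review

Long-run constraints are treated in [3], and an actor-critic method for them is given in [4]. Consensus critics are developed in [5] and combined with a dual step in [1]. Almost sure constraints on the long-run average are studied in [6]. None of these controls a finite window. Exact window constraints are imposed on the actions of a linear bandit in [7].

A window budget is a reusable resource with a deterministic usage time. Asymptotically optimal pricing heuristics for such resources are given in [8]. The closest result known to us is [9]. With capacity $c$ and a smooth reward, the best policy that uses only the current stock loses order $c^{1/3}$, up to logarithms. This corresponds to $W^{-2/3}$ per slot, and the lower bound is for that policy class. The same exponent is found for queues with exponential service in [10].

Several ideas used below come from elsewhere. Moving sums are converted into non-intersecting paths in [11], and the entropy cost of such paths is classical [12]. Dyson's process is introduced in [13], derived from non-colliding paths on a circle in [14], and constructed with infinitely many particles in [15]. Random matrix laws are obtained for a model of buses in [16], and for games with built-in singular interaction costs in [17]. Transport convexity gives uniqueness for the static log-gas in [18]. We also borrow clipping between barriers from random surfaces [19], Föllmer's drift [20], and perturbed test functions [21].

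Here the lower bound holds for all policies, the constant is sharp, and the state is controlled. No repulsion is put into the model. The random matrix law is forced by optimality.

## III. Nomenclature

### A. Parameters

| Symbol | Meaning |
|---|---|
| $d$, $\bar G\in\mathbb R^d$ | The number of limits and the allowed frequencies. |
| $W$, $n=\lceil W^{2/3}\rceil$ | The window length and the time scale. |
| $\lambda\in\mathbb R^d$ | The long-run multipliers. |
| $K,\Sigma\in\mathbb R^{d\times d}$ | The sensitivity and covariance matrices. |

### B. Variables

| Symbol | Meaning |
|---|---|
| $c_t$, $r_t$ | The cost and the reduced cost in slot $t$. |
| $g_t$, $B_t$ | The violation counts and the unused budgets. |
| $X_t$ | The centered and rescaled cumulative counts. |

Vector inequalities are componentwise, and $\mathbb 1$ is the all-one vector. Constants $C$ do not depend on $W$ and may change from line to line.

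## IV. Problem Formulation

### A. The Optimization Problem

The state is $s_t=(z_t,\xi_t)$. The component $z_t$ lies in a standard Borel space and holds quantities such as storage levels and forecasts. Let $\mathcal F_t$ be the history up to and including $z_t$. The disturbances $\xi_t$ are identically distributed, and $\xi_t$ is independent of $\mathcal F_t$.

The MGs observe $s_t$ and take a joint action $a_t$ from a finite set. They incur the global cost $c_t=c(s_t,a_t)$ and the regional violation counts $g_t=g(s_t,a_t)\in\mathbb R_+^d$. Then $z_{t+1}\sim P(\cdot|s_t,a_t)$. The network-wide limit of [1] has $d=1$.

A policy $h$ is any non-anticipating rule, possibly randomized and centralized. With $g_u=0$ for $u<0$, it is *feasible* if
$$B_t=W\bar G-\sum_{u=t-W}^{t-1}g_u\ge0\quad\text{a.s. for all }t.\tag{1}$$
Let $J(h)=\limsup_T T^{-1}\sum_{t<T}\mathbb Ec_t$, and let $J_W$ be its infimum over feasible policies.

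**Assumption 1.** *The functions $c,g$ are bounded and measurable. Every state has a fallback action with $g=0$.*

### B. The Long-Run CMAMDP

**Assumption 2.** *(2.1) There are $\lambda\in(0,\infty)^d$, a number $D$ and a bounded $v$ with $D+v(z)=\mathbb E\min_aQ(z,\xi,a)$, where $Q=c+\lambda^\top g+Pv$. Let $a^*(s)$ be a minimizer and $P^*$ the kernel of $z_t$ under $a^*$.*

*(2.2) $P^*$ has an invariant law $\mu$, and $U-P^*U=f-\mu(f)$ has a bounded solution for every bounded $f$.*

*(2.3) The mean of $g(s,a^*(s))$ under $z\sim\mu$ is $\bar G$.*

Let $w$ be the solution in (2.2) for $f(z)=\mathbb Eg(z,\xi,a^*)$. The critics of $a^*$ are $Q^g=g+Pw$ and $Q^c=Q-\lambda^\top Q^g$. Define
$$r=Q-\min_aQ,\qquad r_t=r(s_t,a_t),\qquad y_t=g_t-\bar G+w(z_{t+1})-w(z_t),$$
$$\psi_z(\varepsilon)=\mathbb E\min_a\big[r+\varepsilon^\top(Q^g-\bar G-w(z))\big](z,\xi,a).$$

**Assumption 3.** *(3.1) $\omega(\zeta)=\sup_z\Pr\{\min_{a\ne a^*}r(z,\xi,a)\le\zeta\}\to0$ as $\zeta\downarrow0$.*

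*(3.2) $\psi_z(\varepsilon)=-\frac12\varepsilon^\top k(z)\varepsilon+o(|\varepsilon|^2)$ uniformly in $z$, with $k$ bounded and symmetric.*

*(3.3) $K=\mu(k)$ is positive definite. So is the stationary mean $\Sigma$ of $y_ty_t^\top$ under $a^*$.*

Condition (2.2) holds for a finite chain with one recurrent class. Conditions (3.1) and (3.2) hold if the cost of each action contains its own independent additive disturbance, which has a continuous compactly supported density and affects neither $g$ nor $P$. Averaging over these disturbances gives the minimum a bounded, uniformly continuous Hessian, and the first-order term vanishes by the definition of $w$.

**Lemma 1.** *Under Assumptions 1 and 2, with $J_\infty=D-\lambda^\top\bar G$, every policy satisfies*
$$J(h)-J_\infty=\limsup_T\frac1T\sum_{t<T}\mathbb E[r_t+\lambda^\top(\bar G-g_t)]=\limsup_T\frac1T\sum_{t<T}\mathbb E\Big[r_t+\frac{\lambda^\top B_t}W\Big].\tag{2}$$

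*Proof.* Sum $\mathbb E[c_t+\lambda^\top g_t+v(z_{t+1})-v(z_t)]=D+\mathbb Er_t$ over $t$. Then use $\sum_{t<T}B_t=W\sum_{t<T}(\bar G-g_t)+O(W^2)$. □

Hence $J_\infty$ is the optimal cost under the long-run limits, and $a^*$ attains it. With $X_t=n^{-1/2}\sum_{u<t}y_u$, we have
$$n^{-1/2}B_t=X_{t-W}-X_t+O(n^{-1/2}),\qquad t\ge W.\tag{3}$$
Up to this error, the path of $X$ in each window must stay below its path in the previous window.

### C. The Brownian Problem

Let $M_j$, $j\in\mathbb Z$, be independent two-sided Brownian motions with covariance $\Sigma$ and $M_j(0)=0$. The index $j$ counts windows and $\tau$ is the position within a window. We order the pairs $(j,\tau)$ lexicographically. The *past* of $(j,\tau)$ consists of all of $M_i$ for $i<j$ and the increments of $M_j$ before $\tau$. Shifts in $j$ and shifts in $\tau$ each act ergodically on the increments.

A *plan* is a pair of $\mathbb R^d$-valued functions $u\in L^2$ and $0\le Y\in L^1$ of the past of $(0,0)$, whose shifts $u_j(\tau),Y_j(\tau)$ satisfy
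$$Y_j(\tau)-Y_j(0)=x_{j-1}(\tau)-x_j(\tau),\qquad x_j(\tau)=M_j(\tau)+\int_0^\tau u_j.\tag{4}$$
We take $Y_j$ continuous and define
$$\Gamma(\lambda,K,\Sigma)=\inf_{\text{plans}}\mathbb E\big[\tfrac12u^\top K^{-1}u+\lambda^\top Y\big].\tag{5}$$

## V. Optimal Coordination under Window Limits

Assumptions 1–3 are in force from here on.

### A. The Developed Algorithm

Given an $\mathcal F_t$-measurable desired drift $b_t$, the MGs use
$$\lambda_t=\lambda-K^{-1}b_t/\sqrt n,\qquad a_t\in\arg\min_a\,[Q^c+\lambda_t^\top Q^g](s_t,a).\tag{6}$$
To *track* a reference $\rho_t$ with tolerance $\eta$, they set
$$e_t=\frac{X_t-\rho_t}\eta,\qquad b_t=-\frac{\kappa_0e_t}{\eta(1-|e_t|^2)},\tag{7}$$
where $\kappa_0$ is fixed in Appendix A. Tracking *fails* when $1-|e_t|^2<n^{-1/10}$.

Fix positive integers $m,L$, a spacing $\ell\in(0,\infty)^d$ and $R>0$. Let $\mathcal C$ be the set of $m$-tuples of continuous paths on $[0,L]$ that start at $0$ and satisfy
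$$x_1<\ell/2,\qquad x_j<x_{j-1}+\ell\ \ (2\le j\le m),\qquad x_m>-\ell/2,\qquad\max_j|x_j(L)|<R.\tag{8}$$
Appendix C specifies a finite set $\mathcal S\subset\mathcal C$ of piecewise linear tuples and a bounded feedback $\mathfrak b$.

An *epoch* consists of $m$ consecutive disjoint windows. Each window is cut, in the same way, into $q=\lfloor W/((L+1)n)\rfloor$ columns whose lengths differ by at most one. The first $Ln$ slots of a column are its *free phase*, and the rest are its *return phase*.

The $m$ occurrences of one column in an epoch form a *cell*. Its path $x_j$ is the interpolated increment of $X$ over its $j$th free phase, in time units of $n$ slots. The *pin* at the start of column $i\ge0$ of window $I\ge0$ is $-(I+i/q)(\ell+11\eta\mathbb 1)$. Both $I$ and $X$ are counted from the start of the current run.

**Algorithm 1** The Window-Constrained Dispatch (slot $t$)

1. **Dual Step.** In a free phase of an unswitched cell, apply $\mathfrak b$ to the observed part of the cell's paths to get $b_t$. In a free phase of a switched cell, track the increments of its selected tuple. In a return phase, track the straight line to the next pin.
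2. **Actor Step.** Compute $a_t$ by (6).
3. **Safety Step.** If tracking has failed, or $a_t$ would break (1), *abort*: use the fallback until the end of the next epoch, then start a new run.
4. **Switch Step.** If the observed paths of an unswitched cell are no longer within $\eta$ of any tuple in $\mathcal S$, switch the cell and select a tuple that was within $\eta$ one slot earlier.

The safety step makes the policy feasible. The policy is deterministic, so each MG that knows the long-run solution and observes the states can run it and apply its own component.

### B. Theoretical Results

For a feasible policy, let $t$ be uniform on $\{0,\dots,T-1\}$ and independent of the system. With linear interpolation, put
$$Y^{W,T}_j(\tau)=n^{-1/2}B_{t+jW+\tau n}.$$
This is a random element of $C(\mathbb R,\mathbb R^d)^{\mathbb Z}$, with locally uniform convergence in each coordinate. A family of feasible policies $h_W$ is *asymptotically optimal* if $J(h_W)-J_W=o(W^{-2/3})$.

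**Lemma 2.** *(a) Under any policy, $\mathbb E[r_t+\varepsilon^\top y_t|\mathcal F_t]\ge\psi_{z_t}(\varepsilon)$ for every $\mathcal F_t$-measurable $\varepsilon$. Moreover,*
$$|\mathbb E[y_t|\mathcal F_t]|^2\le C\,\mathbb E[r_t|\mathcal F_t],\qquad\Pr\{a_t\ne a^*|\mathcal F_t\}\le\omega(n^{-1/2})+\sqrt n\,\mathbb E[r_t|\mathcal F_t].$$
*(b) Under (6) with $|b_t|\le n^{1/4}$, uniformly, $\Pr\{a_t\neq a^*|\mathcal F_t\}=o(1)$ and*
$$n\mathbb E[X_{t+1}-X_t|\mathcal F_t]=k(z_t)K^{-1}b_t+o(|b_t|),$$
$$n\mathbb E[r_t|\mathcal F_t]=\tfrac12b_t^\top K^{-1}k(z_t)K^{-1}b_t+o(|b_t|^2).$$

*Proof.* (a) The first claim follows from the definition of $\psi$. For the second, take $\varepsilon$ to be a small fixed negative multiple of $\mathbb E[y_t|\mathcal F_t]$. The third follows from (3.1) and Markov's inequality.

(b) With $\varepsilon=\lambda_t-\lambda$, the action attains the minimum in $\psi_z(\varepsilon)$. Thus $\mathbb E[y_t|\mathcal F_t]$ is a supergradient of the concave function $\psi_z$ at $\varepsilon$. Difference quotients over a distance $\delta|\varepsilon|$, with $\delta\to0$ slowly, show that it equals $-k(z)\varepsilon+o(|\varepsilon|)$. The reduced cost is $\psi_z(\varepsilon)-\varepsilon^\top\mathbb E[y_t|\mathcal F_t]$. Finally $r_t\le C|\varepsilon|$, so (3.1) bounds the probability. □

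**Lemma 3.** *At most one plan attains (5). For that plan, each component of $Y_j$ has infimum zero over $\tau$, a.s.*

*Proof.* The componentwise infimum is invariant under shifts in $\tau$, so it is a constant. Subtracting it gives another plan. Since $\lambda>0$, the constant is zero. The average of two plans is a plan, so two optimal plans have the same $u$ by strict convexity. By (4), their budgets differ by a quantity that is constant in $\tau$. The infima agree, so this quantity is zero. □

**Lemma 4.** *Let $h_k$ be feasible for $W_k\to\infty$, with $W_k^{2/3}(J(h_k)-J_\infty)\to\kappa<\infty$. Then some plan has cost at most $\kappa$. If $\kappa=\Gamma$ and $T_k$ grows fast enough, then $Y^{W_k,T_k}$ converges in law to the budget field of the optimal plan.*

*Proof.* See Appendix B. □

A *cell control* $(u_1,\dots,u_m)$ is a square-integrable function of $M_1,\dots,M_m$ on $[0,L]$ that is progressively measurable in the lexicographic order. Its energy is $\mathcal E=\frac12\sum_j\int_0^Lu_j^\top K^{-1}u_j$. Its success event is $E=\{M+\int u\in\mathcal C\}$. Let $\alpha$ be the largest eigenvalue of $K^{-1}\Sigma$.

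**Lemma 5.** *For a cell control with $\Pr(E)>0$, let*
$$\Xi=\Big(\sqrt{\mathbb E[\mathcal E|E]}+\sqrt{-\alpha\ln\Pr(E)}\Big)^2.$$
*For each $\eta\in(0,1)$, there are $\mathcal S$ and $\mathfrak b$ such that the cost $J$ of Algorithm 1 satisfies*
$$\limsup_WW^{2/3}(J-J_\infty)\le\lambda^\top(\ell+14\eta\mathbb 1)+\frac{\Xi}{mL}+\frac{C(R,\eta)}L.\tag{9}$$

*Proof.* See Appendix C. □

**Lemma 6.** *Given a plan $(u,Y)$ and $\varepsilon\in(0,1)$, take $\ell=\mathbb EY+4\varepsilon\mathbb 1$, $R=1$ and $L=m$. As $m\to\infty$, there are cell controls with $\Pr(E)=1$ and $\mathbb E\mathcal E/m^2\le\frac12\mathbb E[u^\top K^{-1}u]+o(1)$.*

*Proof.* Subtracting $\mathbb Eu$ from $u$ preserves (4) and does not increase the cost, so assume $\mathbb Eu=0$. Put
$$\zeta_j(\tau)=x_j(\tau)-\sum_{i=2}^j(Y_i(0)-\mathbb EY).$$
Then $\zeta_j-\zeta_{j-1}=\mathbb EY-Y_j\le\mathbb EY$. By the mean ergodic theorem, $\mathbb E|\zeta_j(\tau)|=o(m)$ uniformly over $1\le j\le m$ and $0\le\tau\le m$.

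By the last part of Lemma 8, there are adapted paths $e_j=M_j+\int u_j^0$ with $|e_j|<\varepsilon$ and $\sup_\tau\mathbb E|u^0_j(\tau)|^4<\infty$. Define, componentwise,
$$D_j(\tau)=\varepsilon\min\{j-1,m-j,\tau,m-\tau\},\qquad\hat x_j=\operatorname{median}(e_j-D_j,\ \zeta_j,\ e_j+D_j).$$
In each of the three families, path $j$ exceeds path $j-1$ by at most $\ell-\varepsilon\mathbb 1$. The median is monotone, so the same holds for $\hat x$. On the boundary of the cell, $\hat x_j=e_j$. Hence $\hat x\in\mathcal C$.

The three paths share the noise $M_j$, so $\hat x_j-M_j$ is absolutely continuous. Its derivative equals $u_j$ where $|\zeta_j-e_j|<D_j$. Elsewhere it is at most $C(|u_j|+|u_j^0|+1)$ in norm. The expected size of this second set is $o(m^2)$, so uniform integrability gives the energy bound.

The control also depends on the noise outside the cell, which is independent of the noise inside. Freeze it at a value for which success is almost sure and the expected energy is at most its mean. □

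**Theorem 1.** *Under Assumptions 1–3, for any fixed $d$,*
$$J_W=J_\infty+(\Gamma(\lambda,K,\Sigma)+o(1))W^{-2/3}.$$
*A unique plan $(u^*,Y^*)$ attains (5). For every asymptotically optimal family and every bounded continuous $f$,*
$$\lim_{W\to\infty}\limsup_{T\to\infty}\big|\mathbb Ef(Y^{W,T})-\mathbb Ef(Y^*)\big|=0.\tag{10}$$

*Proof.* Lemma 5 with $m=L=1$ and $u=0$ shows that $W^{2/3}(J_W-J_\infty)$ is bounded. Lemma 4 then gives $\Gamma<\infty$ and the lower bound. For the upper bound, insert Lemma 6 into (9). Let $m\to\infty$, then $\varepsilon,\eta\to0$, and take the infimum over plans.

Every asymptotically optimal family therefore has $\kappa=\Gamma$. Lemmas 4 and 3 give existence and uniqueness. If (10) failed, we could choose $W_k\to\infty$ and arbitrarily large $T_k$ that contradict Lemma 4. □

We next identify $Y^*$ for $d=1$, writing $\Sigma=\sigma^2$. On the set $\theta_1>\dots>\theta_m>\theta_1-p$, let
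$$\phi_p(\theta)=\prod_{i<j}\sin\frac{\pi(\theta_i-\theta_j)}p.$$
Dyson's Brownian motion on a circle of length $p=m\ell$ solves $d\theta_j=\sigma^2\partial_j\ln\phi_p\,d\tau+dM_j$ [13], [14]. Its gaps $\theta_{j-1}-\theta_j$, with $\theta_0=\theta_m+p$, have a stationary density proportional to $\phi_p^2$. This is the law of the scaled eigenvalue spacings of a Haar unitary matrix. Let $Y^{(m)}$ be the stationary gap process, extended periodically in $j$.

**Theorem 2.** *Under Assumptions 1–3 with $d=1$, let $\ell=(\pi^2\sigma^4/(3\lambda K))^{1/3}$. Then*
$$\Gamma=\gamma(\lambda,K,\sigma^2):=\frac12\Big(\frac{3\pi\lambda\sigma^2}{\sqrt K}\Big)^{2/3},$$
*and $Y^*$ is the limit in law of $Y^{(m)}$ as $m\to\infty$.*

*Proof.* See Appendix D. □

At a fixed time, the limit of $Y^{(m)}/\ell$ is the sequence of spacings of the sine process [22]. Thus, under every asymptotically optimal family, the budgets $B_t,B_{t+W},B_{t+2W},\dots$, divided by $\ell W^{1/3}$, converge jointly to consecutive eigenvalue spacings. Each has the Gaudin–Mehta density
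$$\frac{d^2}{dx^2}\det\Big(I-\frac{\sin\pi(a-b)}{\pi(a-b)}\Big)_{L^2(0,x)}.$$

**Corollary 1.** *Under Assumptions 1–3, let $K^-\preceq K\preceq K^+$ with $K^\pm$ positive and diagonal. Then*
$$\sum_i\gamma(\lambda_i,K^+_{ii},\Sigma_{ii})\le\Gamma\le\sum_i\gamma(\lambda_i,K^-_{ii},\Sigma_{ii}).$$
*If $K$ is diagonal, component $i$ of $Y^*$ is the process of Theorem 2 with parameters $(\lambda_i,K_{ii},\Sigma_{ii})$, whatever the correlations in $\Sigma$.*

*Proof.* By Brownian scaling, Theorem 2 solves the scalar problem (5) for all positive parameters. Conditioning component $i$ of a plan on component $i$ of the noise gives a scalar plan. Jensen's inequality then gives the lower bound. Conversely, the $d$ optimal scalar plans form a plan, which gives the upper bound. For diagonal $K$ this plan is optimal, and Lemma 3 applies. □

## VI. Comparison with Existing Rules

### A. Rules That Stabilize the Accumulated Error

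An unprojected dual ascent with a constant step makes the multiplier an affine function of $S_t=\sum_{u<t}(g_u-G_W)$, for some target $G_W$. Holding this error at the scale of the budget is incompatible with optimality.

**Corollary 2.** *Under Assumptions 1–3 with $d=1$, a feasible family with $\limsup_TT^{-1}\sum_{t<T}\mathbb E|S_t|=O(W^{1/3})$ is not asymptotically optimal.*

*Proof.* We have $\sum_{j=1}^qB_{t+jW}=qW(\bar G-G_W)+S_t-S_{t+qW}$. If the family were asymptotically optimal, Theorems 1 and 2 would make the sums of $q$ consecutive sine spacings tight in $q$ after centering. Tightness is preserved when the first spacing is size-biased, which gives the stationary sine process. Its point counts on a sequence of growing intervals would then be tight after centering. But these counts obey a central limit theorem with variance tending to infinity [23]. □

### B. Rules That Use Only the Window Count

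Let $z$ take one value, let $\xi$ be uniform on $[0,1]$, and let $\bar G\in(0,1)$. The MGs either pay $\xi$ to correct the voltage or accept one violation at no cost. Assumptions 1–3 hold with $\lambda=1-\bar G$, $K=1$ and $\sigma^2=\bar G(1-\bar G)$.

A *count rule* accepts a violation with conditional probability $p_i<1$ when the previous $W-1$ slots contain $i$ violations. These are the analogues of the stock-dependent policies of [9].

**Proposition 1.** *In this example, every feasible family of count rules has $\liminf_W(J(h_W)-J_\infty)/(J_W-J_\infty)>1.32$.*

*Proof.* See Appendix E. □

## VII. Conclusion

For smooth, ergodic CMAMDPs with active limits and a fallback action, window limits cost order $W^{-2/3}$, and near-optimality determines the limiting budget process. For one limit this process is Dyson's gap process. A closed form for non-diagonal $K$ and a model-free version of Algorithm 1 remain open.

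## Appendix A: Averaging and Tracking

**Lemma 7.** *Let $f_u$ be an entry of $k(z_u)-K$ or of $y_uy_u^\top-\Sigma$. Consider $O(n)$ consecutive slots from $t$, and bounded adapted weights $\chi_u$ of total variation $O(\sqrt n)$. Under any policy,*
$$\mathbb E\Big[\max_{t'}\Big|\frac1n\sum_{u=t}^{t'}\chi_uf_u\Big|\ \Big|\ \mathcal F_t\Big]\le\frac C{\sqrt n}+\frac Cn\sum_u\Pr\{a_u\ne a^*|\mathcal F_t\}.$$

*Proof.* The conditional mean of $f_u$ under $a^*$ is a bounded function of $z_u$ with $\mu$-mean zero. Let $U$ be its solution in (2.2). Then $f_u$ is the sum of $U(z_u)-U(z_{u+1})$, a bounded martingale difference, and a term of size $O(\Pr\{a_u\neq a^*|\mathcal F_u\})$. Use summation by parts for the first term and Doob's inequality for the second. □

**Lemma 8.** *There is $\kappa_0$, depending only on the model, with the following property. Start (7) at a stopping time and run it for at most $Ln$ slots. Let the reference be known at that time, start at the current $X$, and move by at most $S/n$ per slot. For large $n$, conditionally on the past, the failure probability is at most $Cn^{-10}$, and the expected sum of $r_t$ before failure is at most $C$. Here $C=C(\eta,S,L)$.*

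*Likewise, the diffusion $de=-\kappa_0e(\eta^2-|e|^2)^{-1}d\tau+dM$ with $e(0)=0$ stays in $\{|e|<\eta\}$, and its drift has a fourth moment bounded in $\tau$.*

*Proof.* Let $p=100$, $\upsilon=1-|e|^2$ and $\Psi=\upsilon^{-p}$. Then $\nabla\Psi=2p\upsilon^{-p-1}e$ and $\|\nabla^2\Psi\|\le4p(p+1)\upsilon^{-p-2}$. For large $n$, $|e_{t+1}-e_t|^2\le C_0/(\eta^2n)$ with $C_0=(\sup|y_t|+1)^2$. Before failure, a step changes $\upsilon$ by a factor $1+o(1)$, and $|b_t|\le n^{1/4}$.

Let $U-P^*U=kK^{-1}-I$ and put
$$\tilde\Psi_t=\Psi(e_t)+\frac{\nabla\Psi(e_t)^\top U(z_t)b_t}{\eta n}=(1+o(1))\Psi(e_t).$$
Apply Taylor's formula and Lemma 2(b). The added term replaces $k(z_t)K^{-1}$ by $I+o(1)$, with a further error $O(n^{-1/2}\upsilon^{-p-3})=o(\upsilon^{-p-2})$. Therefore
$$n\mathbb E[\tilde\Psi_{t+1}-\tilde\Psi_t|\mathcal F_t]\le\frac{2p}{\eta^2}\big[-\kappa_0+(p+1)C_0+o(1)\big]\upsilon^{-p-2}+O(\upsilon^{-p-1}).$$
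For $\kappa_0=2(p+1)C_0$, the right side is bounded above. Hence the process stopped at failure has $\mathbb E\Psi\le C$. At failure $\Psi\ge n^{10}$, and before it $\mathbb E[r_t|\mathcal F_t]\le C\Psi(e_t)/n$. This proves the first part.

For the diffusion, the same computation shows that the generator maps $\Psi(e/\eta)$ to at most $C-\Psi(e/\eta)$. This gives confinement and bounded moments. □

## Appendix B: Proof of Lemma 4

*Step 1: A limit exists.* Take $T_k\ge W_k^3$ so large that the second average in (2) exceeds its upper limit by at most $o(1/n)$. Shifting the random time $t$ by $O(W)$ then has a vanishing effect on its law, on $n\mathbb Er_t$ and on $n^{-1/2}\mathbb EB_t$. Along a subsequence,
$$n\mathbb Er_t\to\bar r,\qquad\bar r+\lim\lambda^\top\mathbb EY^{W,T}_0(0)\le\kappa.\tag{11}$$
Write $x_j(\tau)=X_{t+jW+\tau n}-X_{t+jW}=M_j(\tau)+A_j(\tau)$, where $A_j$ accumulates the conditional means of the increments.

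By Lemma 2(a), $\mathbb E\int|A_j'|^2$ is bounded on compact intervals, and $\Pr\{a_t\ne a^*\}\to0$. By Lemma 7, the quadratic variation of $M_j$ converges to $\Sigma\tau$. Its jumps are $O(n^{-1/2})$, so $M_j$ converges to Brownian motion by the martingale central limit theorem [24, Theorem 7.1.4]. Together with (3) and (11), this shows that $(M,A,Y)$ is tight.

Consider a subsequential limit. The increments of $M$ and $A$, together with $Y\ge0$, are jointly stationary in $j$ and $\tau$. Each $A_j$ is absolutely continuous. Its left derivative $u_j$ is stationary and square-integrable, and (4) holds.

Since $n/W\to0$, the lexicographic order on any finite set of points is eventually the chronological order. All moments of $M_j(\tau)$ are bounded. So the martingale properties of $M_j$ and of its compensated square pass to the limit. By Lévy's theorem, the noise increments after $(j,\tau)$ are independent of the past of $(M,A,Y)$ at $(j,\tau)$.

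*Step 2: The energy of the limit.* Let $p$ be a bounded continuous vector function of finitely many coordinates in the past of $(0,0)$. Apply Lemma 2(a) with $\varepsilon=-p/\sqrt n$ over $\lfloor\delta n\rfloor$ slots. Use Lemma 7 to replace $k(z)$ by $K$. Since $x_0(\delta)$ is bounded in $L^2$, the limit satisfies
$$\delta\bar r\ge\mathbb E\Big[p^\top\int_0^\delta u_0\Big]-\frac\delta2\mathbb E[p^\top Kp].$$
Divide by $\delta$ and let $\delta\to0$, using the $L^2$-continuity of the shifts. Then let $p\to K^{-1}u_0(0)$ in $L^2$. This gives $\bar r\ge\frac12\mathbb E[u^\top K^{-1}u]$.

*Step 3: Projection on the noise.* Put $\bar u=\mathbb E[u|M]$ and $\bar Y=\mathbb E[Y|M]$. By the independence in Step 1, they depend only on the past of the noise. Conditioning (4) on $M$ shows that they form a plan. By (11) and Fatou's lemma,
$$\kappa\ge\mathbb E\big[\tfrac12\bar u^\top K^{-1}\bar u+\lambda^\top\bar Y\big]+\tfrac12\mathbb E[(u-\bar u)^\top K^{-1}(u-\bar u)].$$

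If $\kappa=\Gamma$, this plan is optimal and $u=\bar u$. Then $Y_j-\bar Y_j$ is constant in $\tau$. It is nonnegative, because $Y_j\ge0$ and $\bar Y_j$ has infimum zero by Lemma 3. Its mean is zero, so it vanishes. By Lemma 3, all subsequential limits coincide. □

## Appendix C: Proof of Lemma 5

*Step 1: The design.* Piecewise linear tuples are dense in the open set $\mathcal C$. Choose a finite set $\mathcal S$ of them, with open $\eta$-neighborhood $\mathcal U$, such that $E'=E\cap\{M+\int u\in\mathcal U\}$ is nearly all of $E$. Let $C_1\geq1$ be at least $m$ times the constant of Lemma 8 for the slopes in $\mathcal S$.

Concatenate the $m$ paths into one path on $[0,mL]$, and take a fine grid. Approximate $u$ in $L^2$ by a bounded control $u'$ that is constant on each grid interval and Lipschitz in the earlier grid increments. Approximate $1_{E'}$ in $L^1$ by a smooth function $F\le1$ of the grid increments, with bounded derivatives and a positive infimum.

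For a path $V$, let $f(\tau,V)=\Sigma\nabla\ln\mathbb E[F\,|\,M=V\text{ on }[0,\tau]]$, with the gradient taken in the current increment. This drift is bounded and Lipschitz in $V$. By Girsanov's theorem, the solution of $dV=f\,d\tau+dM$ has density $F/\mathbb EF$ with respect to the law of $M$, and
$$\tfrac12\mathbb E\int f^\top K^{-1}f\le\tfrac\alpha2\mathbb E\int f^\top\Sigma^{-1}f=\alpha\,\mathbb E\ln\frac{F(V)}{\mathbb EF}\le-\alpha\ln\mathbb EF.$$
Put $x=V+\int u'(V)$ and $\mathfrak b=u'(V)+f(V)$. The path $V$ can be recovered causally from $x$, so $\mathfrak b$ is a feedback on $x$. For sufficiently fine approximations, Minkowski's inequality and the openness of $\mathcal U$ give
$$\tfrac12\mathbb E\int\mathfrak b^\top K^{-1}\mathfrak b<\Xi+1,\qquad\Pr\{x\notin\mathcal U\}<1/C_1.\tag{12}$$

*Step 2: The cost of a cell.* Suppose that a cell uses $\mathfrak b$ in all its free phases. By Lemmas 2(b) and 7, its path is $\int\mathfrak b$ plus a martingale with quadratic variation tending to $\Sigma\tau$, plus an error that tends to zero uniformly in probability. The martingale central limit theorem and Gronwall's inequality show that it converges in law to the process $x$ of Step 1. By the same lemmas, its expected reduced cost converges to the energy in (12).

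This holds along any sequence of histories and any behavior between the free phases, so it is uniform in them. The actual cell agrees with this one until it switches or an abort occurs, and $r_t\ge0$. By (12) and Lemma 8, switching adds at most $1$ in expectation for large $W$.

Without a tracking failure, the paths of a completed cell lie within $3\eta$ of some $\rho\in\mathcal S$. Indeed, the distance is at most $2\eta$ at a switch, and tracking adds at most $\eta$. A return phase therefore covers a distance of at most $R+5$, in between $n$ and $2n$ slots. By Lemma 8, the expected reduced cost of a cell before any abort is at most $\Xi+2+mC(R,\eta)$.

*Step 3: Aborts are rare.* Run an epoch without the test of (1), and suppose that no tracking fails. Each column starts within $\eta$ of its pin. In a free phase, $X$ is thus within $4\eta$ of the pin plus $\rho_j$. By (8), $X_{t-W}-X_t\ge3\eta\mathbb 1$. This includes consecutive windows in different epochs, by the bounds on $x_1$ and $x_m$.

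In a return phase, the two straight references are at least $3\eta\mathbb 1$ apart at both ends, so $X_{t-W}-X_t\ge\eta\mathbb 1$. By (3), $B_t\ge0$ from the end of the first window of the run onward. Inside that first window, the budget is at least its final value, since the preceding window has no violations.

So the test of (1) is never triggered on this event. An epoch aborts with probability $O(qn^{-10})$, and an abort affects at most $3mW$ slots. Its contribution to (2) is $o(1/n)$.

*Step 4: The total cost.* An epoch has $mW$ slots and $q$ cells. If it is completed, then
$$\sum(\bar G-g_t)\le\sqrt n\,\big(m(\ell+11\eta\mathbb 1)+3\eta\mathbb 1\big).$$
Insert this and Step 2 into the first form of (2). Since $n^{3/2}/W\to1$ and $nq/W\le1/L$, we obtain (9). □

## Appendix D: Proof of Theorem 2

Rescale $g$ and $c$ so that $\sigma=K=1$. Then $\alpha=1$ and
$$\gamma=\lambda\ell+\frac{\pi^2}{6\ell^2}=\min_{a>0}\Big(\lambda a+\frac{\pi^2}{6a^2}\Big).$$
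Up to a constant, $\phi_p$ is the determinant of the exponentials $e^{2\pi\mathrm ik\theta_j/p}$ with $k=-\frac{m-1}2,\dots,\frac{m-1}2$. Hence
$$-\tfrac12\Delta\phi_p=\frac{\pi^2m(m^2-1)}{6p^2}\phi_p.\tag{13}$$

*Step 1: $\Gamma\le\gamma$.* Use Lemma 5 with $u=0$ and $R=m\ell$. Success means that the points $\theta_j=M_j-(j-\frac12)\ell$ stay ordered in $(-m\ell,0)$. The function $\det[\sin(i\pi\theta_j/(m\ell))]_{i,j\le m}$ is bounded, nonzero in this region and zero on its boundary. It is an eigenfunction of $-\frac12\Delta$ with eigenvalue
$$\Lambda_m=\frac{\pi^2}{2m^2\ell^2}\sum_{i\le m}i^2.$$
Optional stopping gives $\Pr(E)\ge c_me^{-\Lambda_mL}$ with $c_m>0$. In (9), let $L\to\infty$, then $\eta\to0$, then $m\to\infty$. Since $\Lambda_m/m\to\pi^2/(6\ell^2)$, Theorem 1 gives the claim.

*Step 2: A partition function.* Let $m\ge2$, $L$ and $1/\delta$ be integers, and let $\mathcal T=\{0,\delta,\dots,L-\delta\}$. With $\Delta_j=x_{j-1}-x_j$, define
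$$\Phi(x)=\lambda\delta\sum_{j=2}^m\sum_{\tau\in\mathcal T}\Big(\Delta_j(\tau)-\min_{\mathcal T}\Delta_j\Big),\qquad Z=\mathbb Ee^{-\Phi(M)}.$$
Note that $\Phi$ is a convex function of the grid increments. Call $(m,L,\delta)$ *$\varepsilon$-good* if $-\ln Z\ge(\gamma-\varepsilon)mL$. We show that this holds for all large $m$, then all large $L$, then all small $\delta$.

As $\delta\to0$, $Z\to\mathbb Ee^{-\Phi_0}$, where $\Phi_0=\lambda\sum_j\int_0^L(\Delta_j-\min\Delta_j)$. Integration over initial gaps $o_j$ gives
$$e^{-\Phi_0}=(\lambda L)^{m-1}\int_{\mathbb R_+^{m-1}}1\{o_j+\Delta_j>0\text{ on }[0,L]\ \forall j\}\,e^{-\lambda\sum_j\int_0^L(o_j+\Delta_j)}\,do.$$
Let $\mathcal H=-\frac12\Delta+\lambda(\theta_1-\theta_m)$, with Dirichlet conditions on the chamber $\{\sum_j\theta_j=0,\ \theta_1>\dots>\theta_m\}$. Let $E_m$ be the bottom of its spectrum. The Feynman–Kac formula [25] and the symmetry of its kernel give
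$$\mathbb Ee^{-\Phi_0}=C_mL^{m-1}\langle e^{-\mathcal H}1,e^{-(L-2)\mathcal H}e^{-\mathcal H}1\rangle\le C_m'L^{m-1}e^{-(L-2)E_m}.$$
Here we used that $e^{-\mathcal H}1\le Ce^{-\lambda(\theta_1-\theta_m)}$ is square-integrable.

To bound $E_m$, take smooth functions $\chi_p$ of $\theta_1-\theta_m$, $p=1,2,\dots$, supported in $(p-2,p)$. Choose them with $\sum\chi_p^2=1$ and $\sum|\nabla\chi_p|^2\le C$, where $C$ does not depend on $m$. For a test function $\Psi$, the standard localization identity is
$$\int|\nabla\Psi|^2=\sum_p\int|\nabla(\chi_p\Psi)|^2-\int\Psi^2\sum_p|\nabla\chi_p|^2.$$
The eigenfunction $\phi_p$ is positive on the support of $\chi_p\Psi$. So its eigenvalue in (13) is a lower bound for the Rayleigh quotient of $\chi_p\Psi$. Consequently
$$E_m\ge\inf_p\Big[\frac{\pi^2m(m^2-1)}{6p^2}+\lambda(p-2)\Big]-C\ge m\gamma-C',$$
with $C'$ independent of $m$. This proves the claim.

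*Step 3: An entropy inequality.* Call the optimal plan, and Dyson's process with at least $m$ particles, *candidates*. In the second case, $x_j$ is the displacement of particle $j$ and $u_j$ is its drift. Both satisfy (4) with a stationary $Y\geq0$.

Both also have $\kappa:=\frac12\mathbb Eu^2+\lambda\mathbb EY\le\gamma$. For the plan this is Step 1. For Dyson's process, cyclic symmetry gives $\mathbb EY=\ell$, and integration by parts in (13) gives $\frac12\mathbb Eu^2\le\pi^2/(6\ell^2)$.

A Brownian motion with an adapted drift $u$ has relative entropy at most $\frac12\mathbb E\int|u|^2$ with respect to Wiener measure [20]. We apply this to the concatenated path for the plan, and to the vector path for Dyson's process. Thus the law $\mathsf Q$ of the grid increments of $x_1,\dots,x_m$ has entropy at most $\frac12mL\,\mathbb Eu^2$ relative to the Gaussian law.

Let $\nu$ have density $e^{-\Phi}/Z$ with respect to that Gaussian law. By (4),
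$$\mathbb E\Phi(x)=\lambda(m-1)L\big(\mathbb EY-\mathbb E\min_{\mathcal T}Y_j\big).$$
For an $\varepsilon$-good triple it follows that
$$H(\mathsf Q\|\nu)+\lambda(m-1)L\,\mathbb E\min_{\mathcal T}Y_j\le(\kappa-\gamma+\varepsilon)mL.\tag{14}$$
The left side is nonnegative and $\varepsilon$ is arbitrary. Applied to the optimal plan, this gives $\Gamma=\gamma$.

*Step 4: The candidates are close.* Let $f$ depend on $N_f$ coordinates $Y_j(\tau)$ and be 1-Lipschitz in each. Take $2\le j\le q$ and rational $\tau\in[0,q]$, for an integer $q$. Fix an $\varepsilon$-good triple $(m_0,L_0,\delta_0)$ with grid $\mathcal T_0$, and put
$$\hat Y_j(\tau)=Y_j(\tau)-\min_{\tau'\in\mathcal T_0}Y_j(\tau+\tau').$$
By (14), $\mathbb E|Y_j(\tau)-\hat Y_j(\tau)|\le2\varepsilon/\lambda$ for both candidates. By (4), $\hat Y_j(\tau)$ depends only on the increments of $x_{j-1}$ and $x_j$ on $[\tau,\tau+L_0]$.

Now take an $\varepsilon'$-good triple with $m\ge2q$ and $L\ge2(q+L_0)$. Choose $\delta$ to divide $\delta_0$ and the times used by $f$. By (14), both candidates have $H(\mathsf Q\|\nu)\le\varepsilon'mL$.

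The measure $\nu$ has Lebesgue density $e^{-V}$ with $V-|\cdot|^2/(2\delta)$ convex. For such a measure, the squared quadratic Wasserstein distance from $\mathsf Q$ to $\nu$ is at most $2\delta H(\mathsf Q\|\nu)$ [26]. Hence the two vectors of grid increments can be coupled with mean squared distance at most $8\delta\varepsilon'mL$.

At least $mL/4$ integer shifts in $(j,\tau)$ keep all the increments needed by $f(\hat Y)$ inside the grid. Each $\hat Y_j(\tau)$ is 1-Lipschitz in each of $2L_0/\delta$ increments. For a given coordinate of $f$, each increment is used by at most $2L_0$ shifts. By Cauchy–Schwarz, the mean squared difference between the two versions of that coordinate, averaged over shifts, is at most $128L_0^2\varepsilon'$. Stationarity now gives, for all $m'\ge\max(m,m_0)$,
$$|\mathbb Ef(Y^*)-\mathbb Ef(Y^{(m')})|\le N_f\big(4\varepsilon/\lambda+12L_0\sqrt{\varepsilon'}\big).$$
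Let $m'\to\infty$, then $\varepsilon'\to0$, then $\varepsilon\to0$. By stationarity, all finite-dimensional laws at rational times converge. The uniform bounds on $\mathbb Eu^2$ and $\mathbb EY$ give tightness of the paths, which completes the proof. □

## Appendix E: Proof of Proposition 1

In this proof only, let $n=(\sigma W/\lambda)^{2/3}$ and $\beta=B/(\sigma\sqrt n)$. By (2), the normalized excess cost $n(J-J_\infty)/\sigma^2$ is the stationary mean of $nr/\sigma^2+\beta$. Its optimal limit is $(3\pi)^{2/3}/2<2.231$.

Give a pattern of $W$ indicators with $N$ ones the weight $\prod_{i<N}p_i/(1-p_i)$. The resulting law is exchangeable and has the conditional probabilities of the rule, so it is stationary. It is the only stationary law, because the all-zero pattern is always reachable. Given $N$, the latest slot is therefore a violation with probability $N/W$.

Let $\varphi$ be bounded on $[0,\infty)$ with two bounded derivatives, and put $\varepsilon_i=\sigma n^{-1/2}\varphi((W\bar G-i)/(\sigma\sqrt n))$. Lemma 2(a) gives $\mathbb Er\ge\mathbb E[\varepsilon_i(g-\bar G)-\varepsilon_i^2/2]$. Also,
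$$\mathbb E[\varepsilon_i(g-\bar G)]=\mathbb E\Big[(1-\bar G)\frac NW\varepsilon_{N-1}-\bar G\Big(1-\frac NW\Big)\varepsilon_N\Big].$$
Since $N/W=\bar G-B/W$, Taylor's formula yields
$$\mathbb E[nr/\sigma^2+\beta]\ge\mathbb E[\varphi'(\beta)-\varphi(\beta)^2/2+\beta]-O(n^{-1/2})(1+\mathbb E\beta).$$

Let $-a_1=-2.3381\ldots$ be the largest zero of the Airy function, and take $A<2^{1/3}a_1$. The function
$$\varphi_0(\beta)=-2\frac d{d\beta}\ln\operatorname{Ai}\big(2^{-1/3}(\beta-A)\big)$$
satisfies $\varphi_0'-\varphi_0^2/2+\beta=A$ on $[0,\infty)$. For large $\beta$ it is positive and increasing, and $\varphi_0'\to0$. Cutting off its derivative smoothly far from the origin gives an admissible $\varphi$ with $\varphi'-\varphi^2/2+\beta\ge A-\varepsilon$, for any prescribed $\varepsilon>0$.

The normalized cost thus has lower limit at least $2^{1/3}a_1>2.9458$. The claim follows from $2.9458/2.231>1.32$. □
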